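# Holes in the Fence: Inferring DNF Invariants from a Partly Reachable Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *fence condition* of Feldman, Sagiv, Shoham and Wilcox asks that every state at Hamming distance one from an inductive invariant reach a bad state within $k$ steps. We ask how much of the fence is needed. For systems over $n$ variables that have an $m$-term DNF invariant, we give a randomized inference algorithm with a SAT oracle. If $h$ boundary states violate the condition, it uses $(h+1)\cdot\mathrm{poly}(n,m)$ inductiveness checks and $O(m^2n)$ bounded model checks. More generally, suppose the condition is guaranteed only on a random $q$-fraction of the boundary, less $h$ adversarial exceptions. Then, with high probability over that fraction, $\frac{h+1}{q}\cdot\mathrm{poly}(n,m)$ inductiveness checks suffice. For black-box algorithms the factor $\frac{h+1}{q}$ is necessary. We also prove superpolynomial black-box lower bounds in two nearby settings: when the holes are sparse only within individual subcubes, and when the invariant is monotone with a small circuit and has polynomially many holes.

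## 1 Introduction

This paper concerns the cost of finding inductive invariants of propositional transition systems with a SAT solver. The existence of a short invariant does not make the problem easy [Feldman et al. 2020]. Feldman et al. [2021] found a geometric hypothesis that does. Their *fence condition* says that all states on the outer Hamming boundary of the invariant reach a bad state within $k$ steps. Bounded model checking (BMC) then notices whenever a generalization crosses the boundary. They deduced polynomial bounds for monotone and almost-monotone DNF invariants. Feldman and Shoham [2022] obtained polynomial bounds for invariants that are short in both DNF and CNF.

The hypothesis typically constrains exponentially many states, and these algorithms can depend on each of them. Call a boundary state that violates it a *hole*. A single hole can force interpolation to use an exponential BMC bound (§2). Feldman et al. [2021] conclude by suggesting that their condition is the weakest reasonable one for worst-case analysis, and that going further would take something like a probabilistic analysis. This raises a quantitative question: ***how does the cost of inference grow as the fence is taken down?***

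We answer this for DNF invariants with $m$ terms over $n$ variables, without assuming monotonicity or a short CNF. For a randomized algorithm, each hole costs only $\mathrm{poly}(n,m)$ inductiveness checks and no BMC checks. Moreover, nearly all of the fence can be missing: a random $1/\mathrm{poly}(n,m)$ fraction suffices, even if the system is chosen after that fraction is drawn. Both results follow from one theorem about a deterministic parameter, the *gap* of the fence.

Our contributions are these.

- We define the gap, show that few holes or a random partial fence make it small, and prove a routing lemma that limits overgeneralization through a small gap (§4).
- We show how to extract mostly correct positive examples from a candidate that already contains wrong states, using a number of inductiveness checks linear in the number of examples (§5).
- We give a randomized algorithm that finds an invariant in $g\cdot\mathrm{poly}(n,m)$ inductiveness checks and $O(m^2n)$ BMC checks whenever some $m$-term DNF invariant has gap at most $g$ (§6).
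- For black-box algorithms, we show that linear dependence is optimal. We also show that polynomial cost is impossible if the gap is measured on subcubes only, or if DNF is replaced by monotone functions with small circuits (§7).

The linear bound concerns the number of checks. The running time is a polynomial of high degree, which we have not optimized. The invariant returned is a polynomial-size circuit and need not be in DNF.

## 2 Overview

Consider a system whose states are pairs $(\ell,c)$ of a four-bit label and a counter $0\le c<M=2^{n-4}$. Write $u=(1100,0)$ and $z=(1110,0)$. The initial state is $(0000,0)$, and the transitions form two chains:
$$(0000,0)\to\cdots\to(0000,M-1)\to u,\qquad z\to(1111,0)\to\cdots\to(1111,M-1).$$
The last state of the second chain is bad, as is every state on neither chain. The first chain is an inductive invariant with two terms. Every state on its boundary is bad except $z$, which needs $M$ steps to reach a bad state. So for $k<M$ there is exactly one hole.

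Interpolation [McMillan 2003] by term minimization [Chockler et al. 2012; Bjørner et al. 2013] must eventually generalize $u$. In whatever order it drops literals, it obtains the term $\{u,z\}$. Candidates only grow, so it cannot succeed with any $k<M$. The backwards version of the algorithm of Feldman and Shoham [2022] adds $z$ as well.

BMC cannot distinguish a hole from a state of the target invariant $I$. Our algorithm therefore tolerates *false positives*, states of its candidate that lie outside $I$. Three questions arise.

***How can false positives be kept few?*** A large subcube can meet $I$ in one corner and contain at most $n$ boundary states, so a few holes can let in exponentially many false positives. We admit a state only when BMC has cleared the subcubes joining it to *many* examples. Any two sets of states can be joined, all pairs at once, by paths that stay in these subcubes and rarely overlap. Many false positives would then require many holes.

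***How can we learn from a candidate with false positives?*** A counterexample to induction may start at a false positive, and one false positive may have exponentially many descendants. We therefore seek many executions that start at *distinct* states of the candidate and end at *distinct* states outside it. Most of them must end in $I$. A center-of-gravity method finds either these executions or an invariant.

***Which subcubes should be tried?*** We keep weights on all $3^n$ terms and sample a committee with the SAT solver. One BMC check clears all the states that receive enough votes. This also explains why a random fence suffices: there are few possible committees, so a random set hits every set defined by a vote that contains many boundary states.

## 3 Preliminaries

***Systems and invariants.*** States are elements of $\{0,1\}^n$. We identify formulas, which may be given as circuits, with the sets they define. A transition system is a triple $(\mathit{Init},\delta,\mathit{Bad})$ with $\mathit{Init}\ne\emptyset$. An *inductive invariant* contains $\mathit{Init}$, avoids $\mathit{Bad}$, and is closed under $\delta$. Let $B_k$ be the set of states that can reach $\mathit{Bad}$ in at most $k$ steps. Every inductive invariant avoids $B_k$.

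***Geometry.*** A *term* is a consistent conjunction of literals, that is, a subcube. $\mathrm{DNF}_m$ consists of the unions of at most $m$ terms. The smallest term containing $x$ and $y$ is $[x,y]$. The *boundary* $\partial I$ is the set of states outside $I$ that have a Hamming neighbor in $I$. The backwards fence condition is $\partial I\subseteq B_k$. Reversing $\delta$ and exchanging $\mathit{Init}$ with $\mathit{Bad}$ turns our results into results about CNF invariants and the forwards fence.

***Checks.*** An *inductiveness check* of $J$ either confirms that $J$ is an inductive invariant or returns a missing initial state, an included bad state, or a transition leaving $J$. A *$k$-BMC check* of $V$ returns a state of $V\cap B_k$ if there is one. The solver may choose witnesses adversarially. A SAT call counts as one time step.

***Sampling.*** We use two published results.

**Fact 3.1** [Bellare et al. 2000]. Given a satisfiable circuit, a randomized polynomial-time algorithm with a SAT oracle either fails or outputs an exactly uniform satisfying assignment. Repetition makes the failure probability exponentially small.

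**Fact 3.2** [Lovász and Vempala 2007; for (b) also Applegate and Kannan 1991].

(a) Let $\Delta$ be a nonzero linear function of a random vector with a log-concave density. Then $\Pr[\Delta\ge\mathbb E\Delta]\ge1/e$, and the density of $\Delta$ is at most $1/\mathrm{sd}(\Delta)$, where sd is the standard deviation. Consequently
$$\Pr[\Delta>\mathbb E\Delta+\mathrm{sd}(\Delta)/10]\ge 1/e-1/10>1/4.$$

(b) Suppose we are given an integer vector $c$, a polytope in $[0,1]^d$, and a ball of radius $1/\mathrm{poly}(d)$ inside it. Then the density proportional to $e^{\langle c,f\rangle}$ on the polytope can be sampled within total variation distance $\varepsilon$, in time polynomial in the input size, $\|c\|_1$ and $1/\varepsilon$. As usual, we ignore rounding to polynomially many bits.

## 4 Holes and Gaps in the Fence

### 4.1 The Gap

Fix a system, a bound $k$, and an inductive invariant $I$.

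**Definition 4.1 (Hole, vote, gap).** A *hole* is a state of $\partial I\setminus B_k$. An *$s$-vote* is a set of the form $\{x: x\text{ lies in at least }a\text{ of }t_1,\dots,t_s\}$, where the $t_i$ are terms and $1\le a\le s$. The *gap* is
$$\mathrm{gap}_s(I)=\max\{|V\cap\partial I| : V\text{ is an }s\text{-vote and }V\cap B_k=\emptyset\},$$
with $\max\emptyset=0$.

The gap is at most the number of holes, and it can be exponentially smaller.

**Lemma 4.2 (Random fences).** Fix a set $I$, integers $s\ge1$ and $h\ge0$, and $q\in(0,1]$. Let $g=\lceil(24ns+2h)/q\rceil$. Declare each state of $\partial I$ a *post* with probability $q$, independently or just $g$-wise independently. With probability at least $1-2^{-n}$ the following holds. In every system for which $I$ is an inductive invariant, and for every $k$ such that all but at most $h$ posts lie in $B_k$, we have $\mathrm{gap}_s(I)\le g$.

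*Proof.* There are at most $s3^{ns}\le e^{2ns}$ $s$-votes. For each one that contains at least $g$ boundary states, fix $g$ of them. The number of posts among these is binomial with mean $qg\ge24ns+2h$. By the Chernoff bound it is at most $h$ with probability at most $e^{-qg/8}\le e^{-3ns}$. Hence, except with probability $e^{-ns}$, each of these votes contains more than $h$ posts and so meets $B_k$. ∎

Limited independence makes the lemma meaningful for succinct systems. For $q=2^{-j}$ with $j\le n$, take a random polynomial of degree less than $g$ over $\mathrm{GF}(2^n)$, and let the posts be the boundary states on which its first $j$ bits vanish. For short $I$ and polynomial $g$ these posts have a polynomial-size circuit. The lemma thus covers polynomial-size systems with exponentially many holes.

### 4.2 Few Pairs Fit Through a Small Gap

**Lemma 4.3 (Routing).** Let $X,Y$ be sets of states. For each $(x,y)\in X\times Y$ one can choose a Hamming path from $x$ to $y$ inside $[x,y]$ so that every state occurs, other than as the first state, on at most $n(|X|+|Y|)$ of the paths.

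*Proof.* Write $x_{\le i}$ for the first $i$ bits of $x$ and $x_{>i}$ for the rest. For a string $u$, let $X_u$ be the set of members of $X$ with suffix $u$, and define $Y_u$ likewise. Assign to $(x,y)$ a meeting point $z\in[x,y]$ by
$$z_i=\begin{cases}y_i&\text{if }|X_{x_{>i}}|\le|Y_{y_{>i}}|,\\ x_i&\text{otherwise.}\end{cases}$$

We claim that for all $u,v\in\{0,1\}^{n-i}$ and $w\in\{0,1\}^i$,
$$\#\{(x,y)\in X_u\times Y_v: z_{\le i}=w\}\le\min(|X_u|,|Y_v|).\tag{1}$$
For $i=0$ both sets have at most one element, so (1) holds. For $i>0$, suppose $|X_u|\le|Y_v|$; the other case is symmetric. Every counted pair has $y_i=z_i=w_i$. It therefore lies in $X_{0u}\times Y_{w_iv}$ or in $X_{1u}\times Y_{w_iv}$. By induction these contribute at most $|X_{0u}|+|X_{1u}|=|X_u|$ pairs, which proves (1).

Put $x^i=z_{\le i}\,x_{>i}$ and $y^i=z_{\le i}\,y_{>i}$. Use the path
$$x=x^0,x^1,\dots,x^n=y^n,\dots,y^1,y^0=y,$$
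with consecutive repetitions deleted. Fix $i$ and a state $wu$ with $|w|=i$. Summing (1) over $v$ shows that $x^i=wu$ for at most $\sum_v|Y_v|=|Y|$ pairs. In the same way, $y^i$ equals a given state for at most $|X|$ pairs. Summing over $x^1,\dots,x^n$ and $y^0,\dots,y^{n-1}$ gives the bound. ∎

**Corollary 4.4.** Let $X\subseteq I$ and $Y\cap I=\emptyset$, and let $V$ be any set of states. At most $n\,|V\cap\partial I|\,(|X|+|Y|)$ pairs $(x,y)\in X\times Y$ satisfy $[x,y]\subseteq V$.

*Proof.* On the path of such a pair, the first state outside $I$ belongs to $V\cap\partial I$ and differs from $x$. ∎

## 5 Inductiveness Checks in the Presence of False Positives

If $H\subseteq I$, a failed inductiveness check of $H$ reveals a state of $I\setminus H$. This section gives a substitute that works when $H\setminus I$ is merely small. It makes no assumption about fences.

### 5.1 The Procedure

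Fix a formula $H$ and an integer $K\ge1$. Extend the transition graph by a vertex $\mathsf{init}$ with an edge to every initial state, and a vertex $\mathsf{bad}$ with an edge from every bad state. A failed inductiveness check of $J$ now returns an edge leaving $J\cup\{\mathsf{init}\}$. Give the vertices weights
$$w(x)=1\ \ (x\in H),\qquad w(x)=-1\ \ (x\text{ a state outside }H),\qquad w(\mathsf{init})=3K,\qquad w(\mathsf{bad})=-3K.$$

The procedure records an acyclic set $G$ of edges. Let $D$ consist of their endpoints together with $\mathsf{init}$ and $\mathsf{bad}$. We associate two objects with $G$.

- **A flow network $\mathcal N_G(i,j)$.** A source has an arc of capacity $i\,w(x)$ to each positive $x\in D$. Each negative $x\in D$ has an arc of capacity $j\,|w(x)|$ to a sink. The edges of $G$ have infinite capacity.
- **A distribution $\nu_G$.** It is supported on the polytope of all $f\in[0,1]^D$ with $f(x)\le f(y)$ for $(x,y)\in G$. Its density is proportional to $\exp(\lambda\sum_xw(x)f(x))$, where $\lambda=16(n+1)$.

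```
Algorithm 1: Repair(H, K)
  G ← ∅
  repeat 1100(n+1)K times:
      if N_G(1,1) has a flow of value K:
          split an integral flow of value K into K paths through D
          return the set Q of states that are last vertices of these paths
      f̂ ← the average of independent samples from ν_G
      J ← (H \ D) ∪ { states x ∈ D : f̂(x) ≥ 1/2 }
      if J passes the inductiveness check: return the invariant J
      add the edge returned by the check to G
  give up
```

Since $\hat f$ lies in the polytope, $J$ is closed under the recorded transitions. A new transition leaves $J$, so it creates no cycle, and $G$ stays acyclic. Spacing the coordinates evenly in a topological order gives a ball of radius $1/(2|D|+2)$ in the polytope. Thus Fact 3.2(b) applies.

Call $\hat f$ *accurate* if it estimates the mean of every $f(x)$ and every $f(x)-f(y)$ to within a tenth of that quantity's standard deviation. By Chebyshev's inequality, $O(|D|^2/\eta')$ samples make $\hat f$ accurate with probability $1-\eta'$.

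**Theorem 5.1.** For every $\eta>0$, Repair can be run in time polynomial in the input size, $K$ and $1/\eta$ so that it gives up with probability at most $\eta$. It performs $O(nK)$ inductiveness checks. Unless it gives up, it returns an inductive invariant or a set $Q$ of at most $K$ states outside $H$ such that
$$|Q\cap I|\ge K-|H\setminus I|\quad\text{for every inductive invariant }I.$$

In particular, if $H$ differs from some inductive invariant on fewer than $K$ states, then no such $Q$ exists, and Repair finds an invariant with probability at least $1-\eta$.

### 5.2 Analysis

The usual volume argument bounds the number of checks in terms of the dimension $|D|$. Here each check may increase the dimension. The next lemma lets us control that growth.

**Lemma 5.2.** Let $G$ be acyclic and $f\sim\nu_G$.

(a) Suppose a maximum flow in $\mathcal N_G(1,3)$ leaves the source arc of $u$ unsaturated. Then $\mathbb Ef(x)\ge3/4$ for every $x$ reachable from $u$ in $G$, including $u$.

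(b) Suppose a maximum flow in $\mathcal N_G(3,1)$ leaves the sink arc of $u$ unsaturated. Then $\mathbb Ef(x)\le1/4$ for every $x$ that reaches $u$ in $G$, including $u$.

*Proof.* Part (b) follows from the proof of (a) by reversing edges, negating weights, and replacing $f$ with $1-f$.

For (a), let $A\subseteq D$ be the source side of a minimum cut. It contains $u$ and is closed under $G$. Suppose $S\subseteq A$ and $A\setminus S$ is also closed. Let $w^+$ and $w^-$ be the total absolute weights of the positive and the negative vertices of $S$. Moving $S$ across the cut changes its capacity by $w^+-3w^-$, which must be nonnegative. Hence
$$\sum_{x\in S}w(x)=w^+-w^-\ge\tfrac12(w^++w^-)\ge\tfrac12|S|.\tag{2}$$

Put $\kappa=\lambda/4$ and $\varphi(\tau)=e^{\kappa(1-\tau)}-1$. On $[0,1]$ this function is nonnegative and decreasing, with $\varphi(1)=0$ and $\varphi'=-\kappa(\varphi+1)$. For $f$ in the polytope and $r\ge0$, inequality (2) applies to $S=\{x\in A:\varphi(f(x))>r\}$. Integrating over $r$ gives
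$$\sum_{x\in A}w(x)\varphi(f(x))\ge\tfrac12\sum_{x\in A}\varphi(f(x)).\tag{3}$$

Consider the vector field $v$ with $v_x=\varphi(f(x))$ for $x\in A$ and $v_x=0$ otherwise. It never points out of the polytope:

- On a facet $f(x)=0$ we have $v_x\ge0$.
- On a facet $f(x)=1$ we have $v_x=0$.
- On a facet $f(x)=f(y)$ with $(x,y)\in G$ we have $v_x\le v_y$, because $x\in A$ implies $y\in A$.

Apply the divergence theorem to $v$ times the density of $\nu_G$, and then use (3):
$$0\ge\mathbb E\sum_{x\in A}\big(\lambda w(x)\varphi(f(x))+\varphi'(f(x))\big)\ge\kappa\,\mathbb E\sum_{x\in A}\big(\varphi(f(x))-1\big).$$
So $\mathbb E\varphi(f(x))\le|A|$ for each $x\in A$. By Jensen's inequality,
$$e^{\kappa(1-\mathbb Ef(x))}\le|A|+1\le2^n+3\le e^{n+1}=e^{\kappa/4}.\qquad∎$$

*Proof of Theorem 5.1.* Suppose first that $Q$ is returned. Each path starts at $\mathsf{init}$ or in $H$, and ends at $\mathsf{bad}$ or outside $H$. By the unit capacities, no state starts two paths or ends two paths. So at least $K-|H\setminus I|$ paths start in $I\cup\{\mathsf{init}\}$. These stay in that set and end at distinct states of $I$, as required.

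Choose the sample size so that all estimates are accurate with probability at least $1-\eta$. Assume that they are, and suppose for a contradiction that all $T_0=1100(n+1)K$ iterations complete. Let $G_t$ and $D_t$ be the values at the start of iteration $t$. Call a vertex *high at time $t$* if it lies in $H\setminus D_t$, or if it lies in $D_t$ and its estimate is at least $1/2$. Otherwise call it *low*. Accurate estimates of single coordinates err by at most $1/20$.

*The dimension is at most $12K$.* The maximum flow in $\mathcal N_{G_t}(1,1)$ is less than $K$. Comparing cuts, those in $\mathcal N_{G_t}(1,3)$ and $\mathcal N_{G_t}(3,1)$ are less than $3K$. In each of these two sequences of networks, obtain each maximum flow from its predecessor by augmenting paths. The flow on source arcs and sink arcs then never decreases.

Let $F$ consist of the vertices whose source arc is eventually saturated in the first sequence, or whose sink arc is eventually saturated in the second. Then $F$ contains only states, and $|F|\le6K-2$. By Lemma 5.2, positive vertices outside $F$ are always high, and negative vertices outside $F$ are always low. In particular $\mathsf{init}$ is high and $\mathsf{bad}$ is low. So the edge recorded at time $t$ goes from a high vertex to a low one.

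Let $u\in D_{T_0}\setminus F$ be a state, first seen in the edge recorded at time $t<T_0$. Let $\pi(u)$ be the other endpoint of that edge.

- If $u\in H$, then $u$ is the tail. So $\pi(u)$ is low at time $t$, and by Lemma 5.2(a) it is high at all later times.
- If $u\notin H$, then $u$ is the head. So $\pi(u)$ is high at time $t$, and by Lemma 5.2(b) it is low at all later times.

In both cases $\pi(u)$ changes sides, so $\pi(u)\in F$. Its last change of side determines $t$, and hence $u$. Thus $\pi$ is injective, and $|D_{T_0}|\le2|F|+2\le12K$.

*Each check removes a quarter of the measure.* Draw independent values $f(x)\in[0,1]$ for all vertices, with densities proportional to $e^{\lambda w(x)\tau}$. Let $Z_t$ be the probability that $f$ satisfies the constraints of $G_t$. Conditioned on this event, $f$ has a log-concave density, and its restriction to $D_t$ has law $\nu_{G_t}$.

Let $(x,y)$ be the edge recorded at time $t$, and put $\Delta=f(x)-f(y)$. If both endpoints lie in $D_t$, then $\hat f(x)>\hat f(y)$, and accuracy gives $\mathbb E\Delta+\mathrm{sd}(\Delta)/10>0$. If $x\notin D_t$, then $\mathbb Ef(x)\ge1-1/\lambda\ge3/4$ while $\mathbb Ef(y)\le11/20$, so $\mathbb E\Delta>0$. The case $y\notin D_t$ is symmetric. In all cases Fact 3.2(a) gives $Z_{t+1}\le\frac34Z_t$.

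*The measure cannot become that small.* The unconditioned density of $f(x)$ is at least $e^{-\lambda|w(x)|}$, and $\sum_{x\in D_{T_0}}|w(x)|\le18K$. The polytope contains the simplex of a topological order, whose volume is $1/|D_{T_0}|!\ge e^{-12K(n+1)}$. Therefore
$$(3/4)^{T_0-1}\ge Z_{T_0}\ge e^{-300(n+1)K}.$$
This forces $T_0\le1043(n+1)K+1$, a contradiction. ∎

## 6 Efficient Inference With a Small Gap

### 6.1 Inference by Voting

Given integers $m,g\ge1$, set
$$T=71m^2n,\quad a=6(n+\lceil\log_2T\rceil+3),\quad b=8ma,\quad s=32m^2a,$$
$$L=192m^2,\quad E=4Lng,\quad K=(2L+96mn)E.$$
Note that $s=O(m^2(n+\log m))$ does not depend on $g$.

The algorithm keeps a list $P$ of presumed positive examples and a list $N$ of negative examples. A term has weight $0$ if it contains an entry of $N$. Otherwise it has weight $2^j$, where $j$ is the number of entries of $P$ it contains. To sample a term by weight, apply Fact 3.1 to the pairs $(t,S)$ in which $t$ avoids $N$ and $S$ is a set of positions of $P$ whose entries lie in $t$.

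Each phase samples terms $t_1,\dots,t_s$. Let $\mathrm{vote}(x)$ be the number of them that contain $x$, and let $V=\{x:\mathrm{vote}(x)\ge a\}$. Two states are *linked* if at least $a$ of the terms contain both. Since terms are subcubes, linked states $x,y$ satisfy $[x,y]\subseteq V$. Entries of lists are always counted with multiplicity.

```
Algorithm 2: Vote-Inference(Init, δ, Bad, k, m, g)
  P, N ← empty lists
  while |P| < 6mn and |P| + |N| < T:                    (a phase)
      sample t_1, …, t_s independently by weight
      if the k-BMC check finds y ∈ V ∩ B_k:
          append y to N and end the phase
      R ← empty list
      loop:
          H ← { x : x is linked to at least K entries of R }
          Q ← Repair(H, K);  if it found an invariant, return that
          Q⁺ ← { x ∈ Q : vote(x) ≥ b }
          if |Q⁺| < K/2:
              append a uniformly random state of Q \ Q⁺ to P
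              end the phase
          append Q⁺ to R                                (a batch)
  fail
```

The algorithm also fails if a sampler fails, if Repair gives up, or if it must choose from an empty set. The sets $V$ and $H$ have circuits of size polynomial in $n$, $s$ and $|R|$.

### 6.2 Analysis

**Lemma 6.1.** A phase appends at most $L$ batches.

*Proof.* At any moment, let $c_i$ be the number of entries of $R$ in $t_i$. Every entry has at least $b$ votes, so by Cauchy–Schwarz
$$\sum_ic_i^2\ge(b|R|)^2/s=2a|R|^2.$$
The left side counts, over all ordered pairs of entries, the terms containing both. An unlinked pair contributes less than $a$, and a linked pair at most $s$.

At most $K|R|$ ordered pairs lie within a batch. Each entry was outside $H$ when it was appended, so it is linked to fewer than $K$ entries of earlier batches. Hence at most $3K|R|$ ordered pairs are linked, and
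$$2a|R|^2\le a|R|^2+3sK|R|.$$
Thus $|R|\le96m^2K$. Each batch has at least $K/2$ entries, so there are at most $192m^2$ batches. ∎

**Lemma 6.2.** Let $I$ be an inductive invariant with $\mathrm{gap}_s(I)\le g$. Every $H$ built by the algorithm satisfies $|H\setminus I|\le E$. Every set $Q$ satisfies $|Q\cap I|\ge K-E$ and $|Q\setminus I|\le E$.

*Proof.* By Theorem 5.1 the claim for $H$ implies the claims for the corresponding $Q$. We induct within a phase, starting from $H=\emptyset$. The inner loop runs only if $V\cap B_k=\emptyset$, so $|V\cap\partial I|\le g$.

Let $Y=H\setminus I$. By induction and Lemma 6.1, at most $LE\le K/2$ entries of $R$ lie outside $I$. So every $y\in Y$ is linked to at least $K/2$ entries in $I$. Apply Corollary 4.4 once per batch, taking $X$ to be the part of the batch inside $I$:
$$\frac K2|Y|\le Lng\,(K+|Y|)=\frac E4(K+|Y|)\le\frac K4E+\frac K4|Y|.$$
Hence $|Y|\le E$. ∎

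**Theorem 6.3.** Vote-Inference performs at most $71m^2n$ $k$-BMC checks and $O(g\cdot m^6n^3(m+n))$ inductiveness checks. With a SAT oracle it runs in time polynomial in the size of the system, $k$, $m$ and $g$, and it returns only inductive invariants. If the system has an inductive invariant $I\in\mathrm{DNF}_m$ with $\mathrm{gap}_s(I)\le g$, then it returns an invariant with probability at least $1/2$.

*Proof.* There are at most $T$ phases, and at most $6mn$ of them enter the inner loop. By Lemma 6.1 there are at most $6mn(L+1)$ calls to Repair, each making $O(nK)$ checks. This gives the resource bounds. Anything returned has passed an inductiveness check.

Now let $I$ be as stated. In a given phase, let $\mu(x)$ be the probability that a term sampled by weight contains $x$. Call the sample *representative* if for all states $x$,
$$\mathrm{vote}(x)<b\ \Rightarrow\ \mu(x)\le\frac{2b}s=\frac1{2m},\qquad \mathrm{vote}(x)\ge a\ \Rightarrow\ \mu(x)\ge\frac a{2s}=\frac1{64m^2}.$$
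We bound the probabilities of three events.

1. *Some sample is not representative.* For a fixed $x$, the value $\mu(x)$ allows at most one of the implications to fail. By the Chernoff bounds it fails with probability at most $e^{-a/6}$. The total is at most $T2^ne^{-a/6}\le1/8$.
2. *Some entry of $P$ lies outside $I$.* By Lemma 6.2, each entry is drawn from a set with at least $K/2-E$ states in $I$ and at most $E$ outside. The total is at most $6mn\cdot2E/K\le1/8$.
3. *Repair gives up or the term sampler fails.* Taking $\eta=1/(48mn(L+1))$ and repeating the sampler makes the total at most $1/4$. There is always a term to sample, because the terms of $I$ avoid $N\subseteq B_k$.

Suppose none of these events occurs. Then every phase either returns an invariant or appends one state to $P$ or $N$. Let $W$ be the total weight, initially $3^n$. Appending $x$ to $P$ multiplies $W$ by $1+\mu(x)\le e^{1/(2m)}$. Appending $y$ to $N$ multiplies it by $1-\mu(y)\le e^{-1/(64m^2)}$. On the other hand, some term of $I$ contains at least $|P|/m$ entries of $P$, so $W\ge2^{|P|/m}$. Together,
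$$\Big(\ln2-\frac12\Big)\frac{|P|}m+\frac{|N|}{64m^2}\le n\ln3.$$
This implies $|P|<6mn$ and $|P|+|N|<71m^2n$ after every phase. The outer loop therefore never exits through its condition, and an invariant is returned. ∎

**Corollary 6.4 (Few holes).** If some inductive invariant in $\mathrm{DNF}_m$ has at most $h$ holes, then an invariant can be found with probability at least $1/2$ using $(h+1)\cdot\mathrm{poly}(n,m)$ inductiveness checks and $O(m^2n)$ $k$-BMC checks.

*Proof.* Take $g=h+1$. ∎

**Corollary 6.5 (Random fences).** Let $I\in\mathrm{DNF}_m$, and draw posts with probability $q$ as in Lemma 4.2. With probability at least $1-2^{-n}$ over the posts, the following holds for every system in which $I$ is an inductive invariant and all but at most $h$ posts lie in $B_k$. An invariant can be found with probability at least $1/2$ using $\frac{h+1}q\cdot\mathrm{poly}(n,m)$ inductiveness checks and $O(m^2n)$ $k$-BMC checks.

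*Proof.* Combine Lemma 4.2 with Theorem 6.3. ∎

The algorithm is told neither $I$ nor the locations of the holes and posts. If $k$, $m$ and $g$ are also unknown, dovetailing over doubling guesses keeps the running time polynomial, since a wrong guess never produces a wrong answer.

## 7 Limits of Inference With Holes

We use a black-box model in the spirit of the extended Hoare queries of Feldman et al. [2020]. The algorithm knows $\mathit{Init}$ and $\mathit{Bad}$, and has unlimited computation and randomness. It accesses $\delta$ by naming two sets $\alpha,\beta$ and a length $\ell$. At *cost* $\ell$, it receives an execution of at most $\ell$ steps from $\alpha$ to $\beta$, or learns that none exists. An inductiveness check costs $1$ and a $k$-BMC check costs $k$. Vote-Inference is a black-box algorithm.

A family of systems *needs cost $C$* if every algorithm that finds an invariant with probability at least $1/2$, for every member and every choice of witnesses, has worst-case cost at least $C$.

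**Lemma 7.1.** Let $(\mathit{Init},\delta^*,\mathit{Bad})$ be unsafe. Let $\delta\subseteq\delta^*$ be random, with each transition of $\delta^*$ absent with probability at most $\varepsilon$. Then the family of possible systems $(\mathit{Init},\delta,\mathit{Bad})$ needs cost $1/(2\varepsilon)-1$.

*Proof.* Answer each query with the first witness in a fixed order. Fix the coins of an algorithm of cost $C$, and run it on $\delta^*$, stopping it if it would exceed that cost. The witnesses use at most $C$ transitions. If all of these belong to $\delta$, the run on $\delta$ is identical. Its output, if any, is not an inductive invariant for $\delta^*$. It can be one for $\delta$ only if some transition of $\delta^*$ leaves it and the first such transition is absent from $\delta$. So the success probability is at most $(C+1)\varepsilon$. ∎

### 7.1 Linear Dependence Is Necessary

**Theorem 7.2.** For $2\le h\le2^{n-2}$ there is a family that needs cost $h/4-2$, although each member has an invariant in $\mathrm{DNF}_n$ with at least $2^{n-1}$ boundary states and fewer than $h$ holes for $k=0$.

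*Proof.* Let $d=\lfloor\log_2h\rfloor$ and $M=2^d$. A state is a pair $(c,y)$ with $0\le c<M$ and $y\in\{0,1\}^{n-d}$. The initial state is $(0,0)$, and $\delta^*$ is the chain $(0,0)\to\cdots\to(M-1,0)$. A state is bad unless it satisfies $y_1\wedge y_2$ or has $y=0$ and $c<M-1$.

Delete the transition out of $(i,0)$ for a uniformly random $i<M-1$. Then $(y=0\wedge c\le i)\vee(y_1\wedge y_2)$ is an inductive invariant with at most $d+1$ terms. Its holes lie on the chain beyond $(i,0)$, and its boundary includes all states with $y_1\ne y_2$. Apply Lemma 7.1 with $\varepsilon=1/(M-1)$. ∎

This also shows that the factor in Corollary 6.5 is necessary. For $20\le(h+1)/q\le2^n$, take the family with parameter $\lfloor(h+1)/(10q)\rfloor$. By Markov's inequality, for each member at most $h$ posts fall on its holes with probability at least $9/10$. An algorithm with the success guarantee of Corollary 6.5 must therefore succeed on every member, so its cost is at least $\frac{h+1}{40q}-3$.

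Density alone does not help. With $h=2^{\lfloor n/2\rfloor}$, an exponentially small fraction of the fence is missing and the cost is still exponential.

### 7.2 Votes Cannot Be Replaced by Terms

Interpolation applies BMC only to terms, so it is tempting to use $\mathrm{gap}_1$ in Theorem 6.3. This fails. From here on we identify a state with its set of true variables.

**Theorem 7.3.** For all large $n$ there is a family that needs cost $n^{\Omega(\sqrt{\log n})}$, although each member has an invariant $I\in\mathrm{DNF}_{n^3}$ with $\mathrm{gap}_1(I)\le n$ for $k=1$.

*Proof.* Let $\ell=\lfloor\log_2n\rfloor$ and $j=\lfloor\sqrt\ell\rfloor$. List the $j$-element sets as $\sigma_0<\dots<\sigma_M$, ordered as binary numbers. Put $\mathit{Init}=\{\sigma_0\}$ and $\mathit{Bad}=\{\sigma_M\}$. Let $\delta^*$ consist of the chain $\sigma_0\to\dots\to\sigma_M$ and the transitions $x\to\sigma_M$ for all $|x|>\ell$.

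Draw $n^2$ sets, putting each variable in each set independently with probability $n^{-1/j}$. Let $U$ consist of all their subsets. A given $j$-element set lies outside $U$ with probability $(1-1/n)^{n^2}\le e^{-n}$. So with probability at least $1/2$ all the $\sigma_i$ lie in $U$, and we condition on this event. A given $x$ with $|x|>\ell$ now lies in $U$ with probability at most $2n^2n^{-\ell/j}\le2n^{2-j}$.

Choose $i<M$ uniformly, let $I=\{x\in U:x\le\sigma_i\}$, and delete the transitions leaving $I$. Then $I$ is an inductive invariant, is closed under subsets, and has at most $n^2\cdot n$ terms. Lemma 7.1 applies with $\varepsilon=\max(1/M,2n^{2-j})=n^{-\Omega(\sqrt{\log n})}$.

Finally, let $t$ be a term that avoids $B_1$, and let $z$ be its largest set. If $z\in I$, then $t\subseteq I$, so $t$ contains no boundary state. Otherwise $|z|\le\ell$, since larger sets outside $I$ keep their transition to $\sigma_M$. In that case $|t|\le2^\ell\le n$. ∎

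### 7.3 Holes Can Be Expensive Beyond DNF

One might hope that polynomially many holes are harmless whenever a complete fence makes inference cheap. Consider invariants that are closed under subsets (monotone, after negating the variables) and have circuits of a given polynomial size.

With a complete fence, halving infers them in polynomially many black-box checks. The majority vote $H$ of the remaining candidates is closed under subsets. If $H$ meets $B_k$, we obtain a state of $H\setminus I$. Otherwise $H\subseteq I$, since an increasing path from $\emptyset$ to a state of $H\setminus I$ would meet $\partial I$ inside $H$. An inductiveness check then succeeds or yields a state of $I\setminus H$. Either kind of state eliminates at least half of the candidates.

**Theorem 7.4.** For $n=2^{2^r}$ there is a family that needs cost $n^{\Omega(\log\log n)}$, although each member has an invariant that is closed under subsets, has a polynomial-size circuit, and has at most $n^2\log_2\log_2n$ holes for $k=0$.

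*Proof.* Assume $r\ge2$ and let $d=\lfloor r/2\rfloor$. We build an ordered tree of depth $d$ in which a node $u$ at level $\ell$ carries a set $S_u$ of $n^{1/2^\ell}$ variables. The root carries all variables. For a node at level $\ell-1$, identify its set, in order, with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field of size $n^{1/2^\ell}\ge2^\ell$. Its $n$ children carry the graphs of the polynomials over $\mathbb F$ of degree less than $2^\ell$. Looking at the level where two branches diverge gives:

$(*)$ Distinct nodes at level $\ell$ share fewer than $2^\ell$ variables.

Let $U$ consist of the sets $x$ such that $x\subseteq S_u$ and $|x|<2^{\ell+1}$ for some node $u$ at some level $\ell$. It is closed under subsets. A set with $2^\ell\le|x|<2^{\ell+1}$ lies in $U$ exactly when some node at level $\ell$ contains it. By $(*)$ there is at most one such node, and it can be found by descending from the root. So $U$ is decidable in polynomial time.

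Number the leaves $0,\dots,M$ from left to right, where $M=n^d-1$. Let $\sigma_j$ consist of the first $2^d$ variables of leaf $j$. Put $\mathit{Init}=\{\sigma_0\}$, let $\delta^*$ be the chain $\sigma_0\to\dots\to\sigma_M$, and let the bad states be $\sigma_M$ and all states outside $U$. Delete $\sigma_i\to\sigma_{i+1}$ for a uniformly random $i<M$. Lemma 7.1 gives the cost $M/2-1$.

It remains to exhibit the invariant. *Mark* the right siblings of the nodes on the path to leaf $i$. There are at most $dn$ marked nodes, and the leaves below them are exactly those after $i$. Obtain $I$ from $U$ by removing, for each marked $u$ at level $\ell$, all $x\subseteq S_u$ with $|x|\ge2^\ell$. This set has a polynomial-size circuit. By $(*)$, $\sigma_j\in I$ exactly when $j\le i$, so $I$ is an inductive invariant.

Also by $(*)$, a member of $U$ that contains a set removed because of $u$ is itself contained in $S_u$, and is removed too. So $I$ is closed under subsets. A hole is therefore a removed set that enters $I$ when one element is deleted. It must be a $2^\ell$-element subset of some marked $S_u$ at level $\ell$. Each such node has at most $|S_u|^{2^\ell}=n$ of these, so there are at most $dn^2$ holes. ∎

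## 8 Related Work

***Inference under the fence condition.*** The boundary, the fence, and the use of BMC to answer a learner's queries are due to Feldman et al. [2021]. The closest later result is the algorithm of Feldman and Shoham [2022], which also applies BMC to the subcubes $[x,y]$. It is deterministic, needs a complete fence, and is polynomial in the DNF and CNF sizes together. Theorem 6.3 uses randomization, tolerates holes, and does not depend on the CNF size. Feldman et al. [2020] proved exponential black-box lower bounds without a fence, also using systems that step through a counter. Theorem 7.2 is an elementary variant calibrated to the number of holes.

***Learning from unreliable teachers.*** Monotone DNF can be learned when membership answers are omitted at random [Angluin and Slonim 1994], even when almost all are omitted [Bshouty and Eiron 2002], and when a bounded number are malicious [Angluin et al. 1997]. Blum et al. [1995] study unreliable answers near the boundary of a concept. In these models the learner still receives correctly labeled examples or counterexamples. Counterexamples to induction are only implications [Garg et al. 2014], so a hole corrupts that source of information too. Theorem 5.1 addresses this difficulty.

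***Weighting and sampling.*** Our weights follow Winnow [Littlestone 1988], with a potential argument in the style of Clarkson [1995]. Sampling hypotheses with an NP oracle and letting them vote is due to Bshouty et al. [1996]. Lemma 4.3 is a canonical-paths argument in the tradition of Jerrum and Sinclair [1989].

***Flows and centers of gravity.*** The correspondence between closed sets and minimum cuts is due to Picard [1976]. Kahn and Linial [1991] applied centroid arguments to order polytopes, and Bertsimas and Vempala [2004] implemented the center-of-gravity method by sampling. Blikstad et al. [2022] used that method to find bipartite matchings with nearly linearly many queries in the number of vertices. Our graph has $2^n$ vertices, and the additional work in §5 is to show that only $O(K)$ of them are ever touched.

## 9 Conclusion

For short DNF invariants, the fence condition can be relaxed at a linear price. With a random $q$-fraction of the fence and $h$ further holes, $\frac{h+1}q\cdot\mathrm{poly}(n,m)$ checks suffice for a randomized algorithm, and black-box algorithms cannot avoid the factor $\frac{h+1}q$. This tolerance does not extend to all monotone invariants with small circuits.

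We do not know whether a deterministic polynomial-time algorithm with a SAT oracle can achieve the same guarantee. It also remains open whether quasi-polynomial upper bounds hold in the settings of Theorems 7.3 and 7.4.
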